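# How Fast Can a Cache Learn? Regret Limits for Concave Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paschos, Destounis, Vigneri and Iosifidis showed that a cache of size $C$ storing file fractions can achieve regret $O(\sqrt{CT})$ over $T$ requests, whatever the library size. This rate is optimal when utility is proportional to the stored fraction. Viewers often abandon videos, however, which makes the utility of a stored prefix concave. This paper determines how far concavity can lower the regret, for one cache of size $C\ge2$, a known nonzero utility common to all files, and a library of unrestricted size. For positive nondecreasing $h$, some concave utility admits regret $O(C\,h(\ln(T/C)))$ if and only if $\int^\infty \ell\,d\ell/h(\ell)<\infty$. Thus, for fixed $C$, regret $O(\ln^2T\,(\ln\ln T)^{1+\epsilon})$ is possible, while $O(\ln^2T\,\ln\ln T)$ never is. For every concave utility we also give an explicit quantity that determines the minimax regret up to one logarithmic factor. Finally, we show that every exponent of $T$ in $(0,1/2)$ occurs as an exact minimax rate.

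## I. Introduction

The regret analysis of caching in [1] lets the cache store fractions of files, and credits it in proportion to the fraction stored. One justification given there for fractions is the partial caching of videos [5]. In that application the start of a file is worth more than its end, because fewer viewers reach the end. We ask: *once this is taken into account, how far below $\sqrt{CT}$ can the regret go?*

### A. Background and Related Work

Paschos et al. [1], [2] proved that Online Gradient Ascent (OGA) has regret at most $\sqrt{2CT}$ for hit ratio maximization. Their lower bound matches this when the library size $N$ is proportional to $C$. Bhattacharjee et al. [3] obtained the leading term $\sqrt{CT/2\pi}$ as a lower bound for all $N\ge 2C$. Si Salem et al. [4] developed mirror descent policies. For one cache these works use linear utilities, and their $\Theta(\sqrt{CT})$ rate is independent of $N$.

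Maggi et al. [5] studied partial caching through the *audience retention rate*, the fraction of viewers who reach a given point of a video. They found the optimal prefixes for known popularities and analyzed a chunked LRU policy under independent requests. They did not study regret.

Curvature is known to accelerate online learning. Exp-concave objectives admit regret $O(N\ln T)$ in dimension $N$ [6], but this is vacuous for a library with $N\ge T$. The dimension-free bounds for strongly concave objectives [6], [7] do not apply, because a request involves only one coordinate. Abernethy et al. [8] relate minimax regret to a gap in Jensen's inequality, and intermediate exponents are known in nonparametric regression [9]. To our knowledge, neither the caching regret of an arbitrary concave utility nor the smallest regret over all utilities has been determined.

### B. Methodology and Contributions

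We keep the single-cache model of [1] and replace its linear utility by a known concave function $U$, common to all files. Our upper bounds hold for every $N$. Our lower bounds let $N$ grow with $T$. The contributions are as follows.

- *The limit of improvement.* Every nonzero concave utility has regret $\omega(C\ln^2(T/C))$. An integral test identifies exactly which regret guarantees some utility can meet (Theorem 3).
- *The regret of every utility.* The minimax regret lies between constant multiples of $\Psi_T$ and $\Psi_T\ln(eT/C)$, where $\Psi_T$ is the explicit quantity (1). No smoothness or strict concavity is assumed, and both ends of this range occur (Corollary 2 and Theorem 4).
- *Exact rates.* The retention rate $e^{-v^\alpha}$ gives regret $\Theta(C(T/C)^{\alpha/(2\alpha+1)})$ for each $\alpha>0$ (Theorem 4).
- *A limit of OGA.* Started empty and with any constant stepsize, OGA has regret $\Omega(\sqrt{CT})$ for every retention rate (Proposition 1).

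Several tools are borrowed. Pairing files in a lower bound comes from [1], [3]. Hiding a random parameter is the classical route to logarithmic lower bounds, as in [10]. Adding observed curvature to a regularizer follows [6], [7], and entropic regularizers were used for caching in [4].

## II. System Model

A cache of integer size $C\ge2$ serves a library of $N$ unit-size files for $T\ge C$ slots. Write $\tau=T/C$. The admissible configurations are
$$\mathcal Y=\Big\{y\in[0,1]^N:\ \sum_n y^n\le C\Big\}.$$
In slot $t$ a possibly randomized policy $\sigma$ chooses $y_t\in\mathcal Y$ from the past requests. A file $n_t$ is then requested, and the policy earns $f_t(y_t)=U(y_t^{n_t})$.

**Definition 1 (Utility).** A *utility* is a continuous, concave, nondecreasing function $U$ on $[0,1]$ with $U(0)=0<U(1)\le1$. Its right derivative is denoted by $r$, and we set $r(v)=0$ for $v\ge1$. If $r(0)=1$, we call $r$ a *retention rate*.

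If a fraction $r(v)$ of viewers watch beyond position $v$, a cached prefix of length $y$ saves expected traffic $U(y)=\int_0^y r$. The hit ratio objective of [1] is the case $U(y)=y$.

The regret of a policy and the minimax regret are
$$R_T(\sigma)=\max_{P(n_1,\dots,n_T)}\mathbb E\Big[\max_{u\in\mathcal Y}\sum_{t=1}^Tf_t(u)-\sum_{t=1}^Tf_t(y_t)\Big],\qquad R_T^*=\sup_N\inf_\sigma R_T(\sigma).$$
Policies may depend on $U$, $C$, $T$ and $N$.

For $0<a<b\le1$, define the *drop* of $[a,b]$ as $\delta(a,b)=\ln\big(r(a)/r(b^-)\big)$, with $\delta(a,b)=\infty$ if $r(b^-)=0$. Our bounds are expressed through
$$\Psi_T=T\,U(C/T)+\sup_{1/\tau\le a<b\le\min\{2a,1\}}\ \frac Ca\cdot\frac{U(b)-U(a)}{\delta(a,b)+(a\tau)^{-1/2}},\tag{1}$$
where an empty supremum is zero.

To interpret (1), note that about $C/a$ files can be stored up to position $a$. If they share the requests equally, each popularity can be estimated to relative precision about $(a\tau)^{-1/2}$. When the drop of $[a,b]$ is smaller than this, the cache cannot tell which files deserve that stretch. For $U(y)=y$ we have $\Psi_T=\Theta(\sqrt{CT})$.

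**Regret of Gradient Ascent.** OGA uses the update $y_{t+1}=\Pi_{\mathcal Y}\big(y_t+\eta\,r(y_t^{n_t})\mathbf e_{n_t}\big)$, where $\Pi_{\mathcal Y}$ is the Euclidean projection. Concavity does not improve its rate. The proof uses periodic requests, as does the bound for LRU in [1].

**Proposition 1.** *Let $r$ be a retention rate and $\eta>0$ a constant stepsize. For large enough $N$, OGA started from the empty cache satisfies*
$$R_T(\mathrm{OGA})\ge \tfrac17U(1)^{3/2}\sqrt{CT}.$$

*Proof.* In slot $s$ the projection subtracts some $\lambda_s\ge0$ from all coordinates and clips them to $[0,1]$. If $\lambda_s>0$, the cache is full afterwards. Put $\eta'=\min\{\eta,1\}$, and request $M=4\lceil2C/\eta'\rceil\le12C/\eta'$ files cyclically.

We claim that every request finds its file absent. Otherwise, let $t+M$ be the first slot in which this fails. A file requested in a slot $s\in[t,t+M)$ receives an allocation between $\eta'-\lambda_s$ and $\eta'$. File $n_t$ survives until slot $t+M$, so $\sum_{t<s<t+M}\lambda_s<\eta'$. Hence all the later files survive too.

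In slot $s$, therefore, $s-t$ files lose $\lambda_s$ each, while the requested file gains at most $\eta'$. This gives $\lambda_s\le\eta'/(s-t)$. The last $M/4$ values of $\lambda_s$ sum to at most $\eta'/3$, so the last $M/4$ files occupy at least $M\eta'/6>C$. This contradiction proves the claim, and the regret is at least $TU(C/M)\ge TU(1)\eta'/12$.

Next, request $C$ files cyclically. The $j$-th request for a file earns at most $(j-1)\eta'$, against $U(1)$ for the benchmark. The regret is thus at least $\frac12U(1)\min\{T,\,CU(1)/(2\eta')\}$. If the minimum is $T$, we are done. Otherwise take the geometric mean of the two bounds. ∎

## III. Regret Lower Bound

We prove two lower bounds. The first depends on the shape of the utility. The second limits what any shape can achieve.

**Theorem 1 (Regret Lower Bound).** *For every utility $U$:*

*(a) $R_T^*\ge\Psi_T/769$.*

*(b) There is a summable positive sequence $(\epsilon_j)$, depending only on $U$, such that for all large $j$,*
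$$R^*_{T_j}\ge 2^{-14}\,C\,4^j/\epsilon_j,\qquad\text{where } T_j=C\cdot16^{2^j}.$$

We show below that $R_T^*$ is nondecreasing in $T$. Since $\epsilon_j\to0$, part (b) then gives the following.

**Corollary 1.** *For every utility, $R_T^*/\big(C\ln^2(T/C)\big)\to\infty$ as $T/C\to\infty$.*

The two logarithms have different origins. There are order $\ln\tau$ dyadic scales of prefix length, and $1/r$ has bounded variation near zero, so $U$ is weakly curved on at least one of these scales. The adversary then hides the popularities at that scale, and learning them costs a harmonic sum over time.

*Proof of Theorem 1.* We begin with two observations.

First, a request that is uniform over $N$ files gives any policy expected utility at most $U(C/N)$, which tends to zero as $N\to\infty$. The benchmark can allocate $C/T$ to every requested file. Hence
$$R_T^*\ge T\,U(C/T).\tag{2}$$
Appending one such request, over fresh files, to any sequence also shows that $R^*_{T+1}\ge R_T^*$.

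Second, suppose $\delta(a,b)<\infty$ and $s>0$. Cutting $[a,b]$ where $\ln r$ crosses the levels $\ln r(a)-is$ gives at most $1+\delta(a,b)/s$ pieces, each of drop at most $s$. So some $[a',b']\subseteq[a,b]$ satisfies
$$\delta(a',b')\le s,\qquad U(b')-U(a')\ge\frac{s\,(U(b)-U(a))}{\delta(a,b)+s}.\tag{3}$$

The main step turns an interval of small drop into a hard request distribution.

**Lemma 1.** *Let $0<a<b\le1$, $w=U(b)-U(a)$ and $\delta=\delta(a,b)$.*

*(i) If $a\tau\ge1$ and $\delta\le1/(8\sqrt{b\tau})$, then $R_T^*\ge Cw\sqrt{a\tau}/(32b)$.*

*(ii) If $0<\beta\le1$ and $\delta\le\beta/4$, then*
$$R_T^*\ge\frac{Cw}{256\,b\beta}\ln(1+\beta^2a\tau)-Te^{-1/(2\beta^2)}.$$

*Proof.* Let $c=(a+b)/2$, $M=\lfloor C/c\rfloor$ and $c'=C-Mc<c$. Define a distribution $p^\circ$ on $M+1$ files. Each of the first $M$ has probability $p$. The last has probability $p\,r(c)/r(c')\le p$, or zero if $c'=0$.

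The configuration $y^\circ=(c,\dots,c,c')$ is optimal for $p^\circ$. Indeed, it fills the cache, and concavity gives, for every $n$,
$$p^\circ_nU(y^n)\le p_n^\circ U(y^{\circ n})+p\,r(c)\,(y^n-y^{\circ n}).$$

Form $m=\lfloor M/2\rfloor$ disjoint pairs from the first $M$ files, and put $K=2pT$. From $1/(M+1)\le p\le1/M$ and $C/c\ge2$ we get
$$m\ge C/(4b),\qquad a\tau\le K\le3b\tau.\tag{4}$$

Let $w_+=U(b)-U(c)$ and $w_-=U(c)-U(a)$. Then $w_+\ge e^{-\delta}w_-$, so $w_--w_+\le\delta w$. Suppose the files of a pair have weights $g\ge g'\ge0$. Changing their allocations from $(c,c)$ to $(b,a)$ preserves feasibility and gains
$$gw_+-g'w_-\ \ge\ \tfrac w2\big(g-g'-\delta(g+g')\big).\tag{5}$$

*Part (i).* Draw the requests independently from $p^\circ$. No policy earns more than $y^\circ$ in expectation. Let $X$ be the difference between the two request counts of a pair. Then $\mathbb EX^2=K\ge1$ and $\mathbb EX^4\le K+3K^2\le4K^2$. By Hölder's inequality,
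$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt K/2.$$
Also $\delta K\le\sqrt K/4$ by (4). Apply (5) to each pair, with the request counts as weights. The benchmark gains at least $mw\sqrt K/8$ over $y^\circ$ in expectation, and (4) gives the claim.

*Part (ii).* Draw independent $\theta_1,\dots,\theta_m\sim\mathcal N(0,\beta^2)$. In each slot, draw a file from $p^\circ$. If it is unpaired, request it. If it belongs to pair $i$, draw a fresh standard Gaussian $Z$. Request the first file of the pair if $\theta_i+Z>0$, and the second otherwise.

Given $\theta$, the requests are independent. The files of pair $i$ have probabilities $p(1\pm x_i)$, where $x_i=\chi(\theta_i)$ and $\chi(v)=2\mathbb P(Z\le v)-1$.

For $x\in[-1,1]^m$, let $\varphi(x)$ be the largest expected one-slot utility under these probabilities. This function is convex and even in each coordinate, so it is nondecreasing in each $|x_i|$. It is also $p$-Lipschitz in each coordinate. The benchmark earns at least $T\,\mathbb E\varphi(x)$ in expectation.

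We have $\mathbb E|x_i|=\mathbb P(|Z|\le|\theta_i|)=\frac2\pi\arctan\beta\ge\beta/2$. Thus (5) and the optimality of $y^\circ$ give
$$\mathbb E\varphi(x)-\varphi(0)\ge mpw(\beta/2-\delta)\ge mpw\beta/4.\tag{6}$$

Now consider slot $t+1$. Reveal to the policy all earlier draws from $p^\circ$ and all earlier values $\theta_i+Z$. Its conditional expected utility is at most $\varphi$ evaluated at the posterior mean of $x$.

Let $k_i$ be the number of earlier draws of pair $i$. The posterior law of $\theta_i$ is Gaussian, say $\mathcal N(\hat\theta_i,v_i)$. Given the counts, the $\hat\theta_i$ are independent centered Gaussians with standard deviations $\kappa_i\beta$, where
$$\kappa_i^2=\frac{k_i\beta^2}{1+k_i\beta^2}.$$
The posterior mean of $x_i$ is $\chi(\hat\theta_i/\sqrt{1+v_i})$, whose absolute value is at most $\chi(|\hat\theta_i|)$. The counts are independent of $\theta$, so $\hat\theta$ has the same law as $(\kappa_i\theta_i)_i$. The policy therefore earns at most $\mathbb E\varphi(x')$ in expectation, where $x_i'=\chi(\kappa_i|\theta_i|)$.

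Call pair $i$ *good* if $|\theta_i|\le1$ and $k_i\le\beta^{-2}+4pt$. Since $\mathbb Ee^{k_i}\le e^{4pt}$, a pair fails to be good with probability at most $2e^{-1/(2\beta^2)}$. For a good pair,
$$1-\kappa_i\ge\frac{1-\kappa_i^2}2\ge2\gamma_t,\qquad\text{where }\gamma_t=\frac1{8(1+2p\beta^2t)}.$$
On $[0,1]$ we have $\chi'(0)/2\le\chi'\le\chi'(0)$. It follows that $x_i'\le(1-\gamma_t)|x_i|$ for a good pair.

Use monotonicity for the good pairs, the Lipschitz bound for the others, and $2mp\le1$. Together with convexity, these give
$$\begin{aligned}\mathbb E\varphi(x')&\le\mathbb E\varphi\big((1-\gamma_t)x\big)+e^{-1/(2\beta^2)}\\&\le\mathbb E\varphi(x)-\gamma_t\big(\mathbb E\varphi(x)-\varphi(0)\big)+e^{-1/(2\beta^2)}.\end{aligned}$$
Finally, $\sum_{t=0}^{T-1}\gamma_t\ge\ln(1+\beta^2K)/(16p\beta^2)$. Summing over the slots and using (6) and (4) proves (ii). ∎

We return to the theorem. For part (a), take an interval in (1) with finite drop. Apply (3) with $s=1/(8\sqrt{b\tau})$, which lies between $\frac1{12}(a\tau)^{-1/2}$ and $(a\tau)^{-1/2}$. Lemma 1(i), applied to $[a',b']$, gives
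$$R_T^*\ge\frac{C\sqrt{a\tau}}{64a}\cdot\frac{s\,(U(b)-U(a))}{\delta(a,b)+s}\ge\frac1{768}\cdot\frac Ca\cdot\frac{U(b)-U(a)}{\delta(a,b)+(a\tau)^{-1/2}}.$$
Together with (2), this proves (a).

For part (b), choose $j_0$ with $r_0:=r(2^{-2^{j_0}})>0$. For $j\ge j_0$, put $d=2^j$ and $T=T_j$, so that $\tau=2^{4d}$. Define
$$Q_j=\frac1{r(2^{-d})}-\frac1{r(2^{-2d})},\qquad\epsilon_j=Q_j+\frac{d^2\,2^{-d/2}}{r_0}.\tag{7}$$
The $Q_j$ are nonnegative and telescope, so $(\epsilon_j)$ is summable. Consider the $d$ dyadic intervals $[a,2a]$ that tile $[2^{-2d},2^{-d}]$.

Suppose that $r(a)>2r(2a)$ on at least half of them. Then $r(1/\tau)\ge2^{d/2}r_0$, and (2) gives $R_T^*\ge C2^{d/2}r_0\ge Cd^2/\epsilon_j$.

Otherwise, one of the intervals has both $r(a)\le2r(2a)$ and $1/r(2a)-1/r(a)\le2Q_j/d$. For this interval,
$$\delta(a,2a)\le\frac{r(a)}{r(2a)}-1\le\frac{4r(2a)Q_j}d,\qquad U(2a)-U(a)\ge a\,r(2a).$$
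Take $\beta=2^{-d/2}$, apply (3) with $s=\beta/4$, and apply Lemma 1(ii) to $[a',b']$. Since $\beta^2a'\tau\ge2^d$ and $r(2a)\ge r_0$,
$$R_T^*\ge\frac{C\,d\ln2}{512\,(16Q_j/d+\beta/r_0)}-C2^{4d}e^{-2^{d-1}}\ge\frac{\ln2}{2^{13}}\cdot\frac{Cd^2}{\epsilon_j}-C2^{4d}e^{-2^{d-1}}.$$
For large $j$ this is at least $2^{-14}Cd^2/\epsilon_j$. ∎

## IV. Count-Dependent Mirror Ascent

Proposition 1 exploits a conflict in the choice of stepsize. Large steps flush files out before they are requested again, while small steps admit popular files slowly. We resolve it by letting the step of a file depend on both its allocation and its request count.

### A. Algorithm Design and Properties

Assume for the moment that $r(0)<\infty$. Let $\psi_0,\psi_1,\dots$ be strictly convex, continuously differentiable functions on $[0,1]$, with divergences
$$B_k(u,y)=\psi_k(u)-\psi_k(y)-\psi_k'(y)(u-y).$$
Let $\nu_t^n$ be the number of requests for file $n$ in slots $1,\dots,t$.

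**Definition 2 (CMA).** *Count-dependent Mirror Ascent* starts from $y_1=0$ and sets
$$y_{t+1}=\arg\max_{y\in\mathcal Y}\Big\{r(y_t^{n_t})\,y^{n_t}-\sum_nB_{\nu_t^n}(y^n,y_t^n)\Big\}.$$

Its analysis compares the gain from concavity,
$$D(u,y)=r(y)(u-y)-U(u)+U(y)=\int_{\min\{u,y\}}^{\max\{u,y\}}|r(v)-r(y)|\,dv,$$
with the cost of one step,
$$S_k(y)=\max_{z\in[0,1]}\{r(y)(z-y)-B_k(z,y)\}=\int_y^1\big(r(y)-\psi_k'(z)+\psi_k'(y)\big)^+dz.\tag{8}$$
The next lemma is the standard mirror descent inequality for changing regularizers.

**Lemma 2.** *For every request sequence and every $u\in\mathcal Y$, CMA satisfies*
$$\sum_t\big(f_t(u)-f_t(y_t)\big)\le\sum_nB_0(u^n,0)+\sum_tE_{\nu_t^{n_t}}(u^{n_t},y_t^{n_t}),$$
*where, for scalars $u$ and $y$, $E_k(u,y)=S_k(y)+B_k(u,y)-B_{k-1}(u,y)-D(u,y)$.*

*Proof.* The first-order optimality condition for $y_{t+1}$ is
$$r(y_t^{n_t})(u^{n_t}-y_{t+1}^{n_t})\le\sum_n\big[B_{\nu_t^n}(u^n,y_t^n)-B_{\nu_t^n}(u^n,y_{t+1}^n)-B_{\nu_t^n}(y_{t+1}^n,y_t^n)\big].$$
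Add $r(y_t^{n_t})(y_{t+1}^{n_t}-y_t^{n_t})-D(u^{n_t},y_t^{n_t})$ to both sides. The left side becomes $f_t(u)-f_t(y_t)$. On the right, the added linear term and the last divergences total at most $S_{\nu_t^{n_t}}(y_t^{n_t})$. The other divergences telescope over $t$, apart from the change of regularizer at the requested file. ∎

### B. Regularizers for an Arbitrary Utility

Let $U$ be any utility, and put $\mu=1/\tau$ and $\rho=\Psi_T/C$. Define
$$\hat r=\min\{r/\rho,1\},\qquad \hat U(y)=\int_0^y\hat r,$$
and extend $\hat r$ by $1$ to negative arguments. Let
$$\omega(v)=\frac{\hat r(v)^2}{v}\,\mathbf 1\{\hat r(v)^2v\ge32\mu\},\qquad\bar r(v)=\frac1\mu\int_{v-\mu}^v\hat r.$$
We run CMA on $\hat U$ with the regularizers given by
$$\psi_k'(v)=128\ln(v+\mu)-2\bar r(v)+\frac k{32}\int_0^v\omega.\tag{9}$$
All three terms are continuous and nondecreasing. The first keeps steps proportional to the allocation, and the second stops a step where the slope falls sharply. The third shortens the steps as requests accumulate.

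**Theorem 2 (Regret of CMA).** *For every utility and every $N$, the deterministic policy defined by (9) satisfies*
$$R_T(\mathrm{CMA})\le640\,\Psi_T\ln(eT/C).$$

*Proof.* For $v\ge\mu$ we have $r(v)\le U(\mu)/\mu\le\rho$. Hence $0\le U/\rho-\hat U\le\mu$, and the regret for $U$ is at most $\rho(\hat R+C)$, where $\hat R$ is the regret for $\hat U$. In the rest of the proof we write $r$ for $\hat r$, and $D$, $S_k$, $E_k$ refer to $\hat U$.

*Step 1: the slope falls across every sufficiently long interval.* We claim that, for $0<a<b\le2a$,
$$r(a)(b-a)\ge4\sqrt{a\mu}\quad\Longrightarrow\quad r(a)-r(b)\ge\frac{r(a)^2(b-a)}{8a}.\tag{10}$$
Since $r\le1$, the premise forces $a\ge16\mu$, and the conclusion is immediate if $r(b)\le r(a)/2$. Otherwise $b<1$, and (1) gives
$$\tfrac12r(a)(b-a)\le\hat U(b)-\hat U(a)\le a\,\delta(a,b)+\sqrt{a\mu}.$$
Thus $\delta(a,b)\ge r(a)(b-a)/(4a)$. The claim follows from
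$$r(a)-r(b)\ge r(b^-)\big(e^{\delta(a,b)}-1\big)\ge r(a)\,\delta(a,b)/2.$$

*Step 2: concavity pays for the growth of the regularizer.* Let $W(a,b)$ be the integral of $\omega$ over the interval between $a$ and $b$. We claim that, for $0\le a<b\le1$,
$$W(a,b)\le16\,(r(a)-r(b))\qquad\text{or}\qquad(b-a)\,W(a,b)\le16\mu.\tag{11}$$

If $b\le2a$, then $W(a,b)\le r(a)^2(b-a)/a$. The first alternative holds, with constant $8$, when the premise of (10) holds. The second holds when that premise fails.

For the case $b>2a$, note that $W(v,2v)>0$ implies $r(v)^2v\ge16\mu$, which is the premise of (10) for $[v,2v]$. Hence $W(v,2v)\le8(r(v)-r(2v))$ for all $v>0$. Cover $[a,b]$ by $[a,2a]$ together with those intervals $[2^{-i-1}b,2^{-i}b]$ that it contains. Summing gives the first alternative.

Now $32(B_k-B_{k-1})(u,y)$ is the integral of $W(v,y)$ over $v$ between $y$ and $u$. The function $W(v,y)$ is nondecreasing as $v$ moves away from $y$. So the points satisfying the second alternative form an interval adjacent to $y$, and they contribute at most $16\mu$. The remaining points contribute at most $16D(u,y)$. Therefore
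$$(B_k-B_{k-1})(u,y)\le\tfrac12D(u,y)+\tfrac12\mu.\tag{12}$$

*Step 3: the cost of a step.* We show that, for all $u,y\in[0,1]$ and $k\ge1$,
$$S_k(y)\le\tfrac12D(u,y)+\frac{512\,u}k+2\mu.\tag{13}$$
Keeping only the logarithmic term of (9) gives
$$S_k(y)\le128(y+\mu)\Big(e^{r(y)/128}-1-\frac{r(y)}{128}\Big)\le\frac{r(y)^2(y+\mu)}{128}.\tag{14}$$
If $r(y)^2y<128\mu$, this is at most $2\mu$. Assume from now on that $r(y)^2y\ge128\mu$. In particular, $y\ge\mu$.

Suppose $y\ge4u$. Applying (10) to $[y/2,y]$ gives
$$D(u,y)\ge\tfrac y4\big(r(y/2)-r(y)\big)\ge r(y)^2y/32.$$
By (14), $S_k(y)\le r(y)^2y/64\le D(u,y)/2$.

Suppose instead $y<4u$. Let $z^*$ be the smaller of $2y$ and the first point $z\ge y$ with $r(z)\le r(y)/2$. On $[y,z^*)$ we have $r(z)^2z\ge32\mu$, and so $\omega(z)\ge r(y)^2/(8y)$. This range contributes to (8) at most
$$\int_0^\infty\Big(r(y)-\frac{k\,r(y)^2s}{256\,y}\Big)^+ds=\frac{128\,y}k\le\frac{512\,u}k.$$
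The range $[z^*,z^*+\mu]$ contributes at most $\mu$.

For $z\ge z^*+\mu$ the integrand in (8) vanishes. If $z^*=2y$, the logarithmic term has grown by at least $128\ln(3/2)>r(y)$. Otherwise, the second term of (9) has grown by
$$2(\bar r(y)-\bar r(z))\ge2(r(y)-r(z-\mu))\ge r(y).$$
This proves (13).

*Step 4: summation.* By (12) and (13), $E_k(u,y)\le512u/k+3\mu$. From (9), $B_0(u,0)\le u\,(128\ln(1+\tau)+2)$. Moreover, $\sum_{k=1}^\nu1/k\le\ln\tau+\nu/\tau$ for every integer $\nu\ge0$. So every $u\in\mathcal Y$ satisfies
$$\sum_nu^n\sum_{k=1}^{\nu_T^n}\frac1k\le C\ln\tau+C.$$
Lemma 2 and $T\mu=C$ now give
$$\hat R+C\le C\big(128\ln(1+\tau)+512\ln\tau+518\big)\le640\,C\ln(e\tau).$$
Multiplying by $\rho$ completes the proof. ∎

**Corollary 2 (Regret of Partial Caching).** *For every utility and all $T\ge C\ge2$,*
$$\Psi_T/769\ \le\ R_T^*\ \le\ 640\,\Psi_T\ln(eT/C).$$

## V. Attainable Learning Rates

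We now let the utility vary and ask which rates can occur.

### A. The Limit of Improvement

**Theorem 3 (Integral Test).** *Fix $C\ge2$ and a nondecreasing $h:[1,\infty)\to(0,\infty)$. There is a utility with $R_T^*=O\big(C\,h(\ln(T/C))\big)$ as $T\to\infty$ if and only if*
$$\int_1^\infty\frac{\ell\,d\ell}{h(\ell)}<\infty.$$
*When the integral is finite, the utility can be given by a retention rate, and both it and the implied constant can be chosen independently of $C$.*

*Proof.* Suppose such a utility exists, and put $\ell_j=\ln(T_j/C)=2^j\ln16$. Theorem 1(b) gives $\ell_j^2/h(\ell_j)=O(\epsilon_j)$. The integral over $[\ell_j,2\ell_j]$ is at most $\frac32\ell_j^2/h(\ell_j)$, so the whole integral converges.

Conversely, suppose it converges. By monotonicity of $h$, the sum $A=\sum_{j\ge0}4^j/h(2^j)$ is finite. For $\ell\ge0$ and $0<v<1$, define
$$g(\ell)=\sum_{j\ge0:\ 2^{j+1}\ge\ell}\frac{2^j}{h(2^j)},\qquad r(v)=\exp\Big(-\int_{\ln(1/v)}^\infty g(\ell)\,d\ell\Big).\tag{15}$$
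The function $g$ is nonincreasing and has integral $2A$, so $r$ is a retention rate. Every interval in (1) satisfies $U(b)-U(a)\le b-a$ and
$$\delta(a,b)\ge g(\ln\tau)\ln(b/a)\ge g(\ln\tau)\,\frac{b-a}{2a}.$$
Consequently,
$$\Psi_T\le C+2C/g(\ln\tau).\tag{16}$$
If $2^j\le\ln\tau\le2^{j+1}$, then $g(\ln\tau)\ge2^j/h(2^j)$. Theorem 2 gives
$$R_T^*\le1920\,C\big(2^j+2h(2^j)\big)\le1920\,(A+2)\,C\,h(\ln\tau).\qquad∎$$

### B. Exact Rates

The next examples show that neither side of Corollary 2 can be improved by more than a constant factor.

**Theorem 4 (Exact Rates).**

*(a) For $r(v)=e^{-v^\alpha}$ on $[0,1)$, with $\alpha>0$, both $R_T^*$ and $\Psi_T$ are $\Theta\big(C\tau^{\alpha/(2\alpha+1)}\big)$. The constants depend only on $\alpha$.*

*(b) For $r(v)=e^{-1/\ln(e/v)}$ on $(0,1)$, we have $R_T^*=\Theta(C\ln^3\tau)$ and $\Psi_T=\Theta(C\ln^2\tau)$ as $\tau\to\infty$.*

*Proof.* (a) Put $\varepsilon=\tau^{-1/(2\alpha+1)}$ and $\theta=(1+\alpha)/(1+2\alpha)<1$. The claimed rate equals
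$$C\varepsilon^{-\alpha}=T\varepsilon^{1+\alpha}=C^\theta T^{1-\theta}.$$
If $\varepsilon\le1/2$, the interval $[\varepsilon,2\varepsilon]$ in (1) gives $\Psi_T\ge C\varepsilon^{-\alpha}/(2^\alpha e)$. If $\varepsilon>1/2$, the first term of (1) gives the same bound. By Theorem 1(a), it remains to find a policy with regret of this order.

Run CMA on $U$ itself, with
$$\psi_k'(v)=-\lambda(v+\varepsilon)^{-\alpha}-\tfrac k2e^{-v^\alpha},\qquad\lambda\ge\frac{2^\alpha}{1-2^{-\alpha}}.$$
Then $B_0(u,0)\le\lambda u\varepsilon^{-\alpha}$ and $B_k-B_{k-1}\le D/2$, so $E_k\le S_k-D/2$.

By the choice of $\lambda$, the integrand in (8) vanishes when $z+\varepsilon\ge2(y+\varepsilon)$. Hence $S_k(y)\le1/(2\inf\psi_k'')$, with the infimum taken over the remaining range of $z$. The two terms of $\psi_k''$ give
$$S_k(y)\le\frac{A_\alpha(y+\varepsilon)^{1+\alpha}}\lambda,\qquad\text{and}\qquad S_k(y)\le\frac{A_\alpha\,y^{1-\alpha}}k\ \text{ if }y\ge\varepsilon,$$
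where $A_\alpha$ depends only on $\alpha$. There are three cases.

- If $y<\varepsilon$, then $S_k(y)=O(\varepsilon^{1+\alpha})$.
- If $y\ge\max\{\varepsilon,4u\}$, then $D(u,y)\ge\frac y4(r(y/2)-r(y))\ge(1-2^{-\alpha})y^{1+\alpha}/(4e)$. Choosing $\lambda$ large enough in terms of $\alpha$ makes $E_k(u,y)\le0$.
- If $\varepsilon\le y<4u$, the geometric mean of the two bounds, with weights $1-\theta$ and $\theta$, gives $S_k(y)=O((y/k)^\theta)=O((u/k)^\theta)$.

By Lemma 2, the regret against $u\in\mathcal Y$ is
$$O\Big(C\varepsilon^{-\alpha}+T\varepsilon^{1+\alpha}+\sum_n(u^n)^\theta(\nu_T^n)^{1-\theta}\Big).$$
Hölder's inequality bounds the last sum by $C^\theta T^{1-\theta}$, which proves (a).

(b) This retention rate has the form given in (15), with the nonincreasing function $g(\ell)=(1+\ell)^{-2}$. Thus (16) gives $\Psi_T=O(C\ln^2\tau)$. In (7) we have $Q_j\le1/r(2^{-d})-1=O(1/d)$, so $\epsilon_j=O(2^{-j})$. Theorem 1(b) and monotonicity in $T$ give $R_T^*=\Omega(C\ln^3\tau)$. By Theorem 2, both estimates are tight. ∎

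## VI. Conclusions

The $\sqrt{CT}$ rate of [1] depends on the shape of the utility. For a single cache with a known concave utility and an unrestricted library, the minimax regret is determined by $\Psi_T$ up to one logarithmic factor. It can have any exponent between $0$ and $1/2$, and it can even be polylogarithmic. It always grows faster than $C\ln^2(T/C)$, and the integral test of Theorem 3 marks the exact boundary. We leave open a formula that is accurate to a constant factor for every utility, as well as the cases of unknown retention rates and networks of caches.
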